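\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{A Short Proof of Efficient Decoding for Noisy Non-Adaptive\\ Group Testing in the Dilution Type 2 Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Non-adaptive group testing locates up to $d$ defective items among $N$ by testing pools that are fixed in advance. Suppose that repeated tests are independent, and that a test of at most $N/2$ items is correct with probability at least $p_0>1/2$. For fixed $p_0$, Bui, Kojima, Kuribayashi, and Echizen proved that $t=O(d^2\log^3N\cdot\log(d\log N/\delta))$ nonrandomly constructed tests identify the defective items in time $O(t)$ with probability at least $1-\delta$. We give a short proof of their theorem, including its dependence on the noise parameters. The pools are residue classes of binary prefixes modulo consecutive integers, and the decoder is binary search. The proof uses one elementary integral and Hoeffding's inequality. It needs no codes, finite fields, primes, or signature matrices. On a word RAM, the decoding time also drops to $O(t/\log N)$.
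\end{abstract}

\section{Introduction}

Group testing goes back to Dorfman's proposal to screen blood samples in pools~\cite{Dorfman}. A population of $N$ items contains at most $d$ \emph{defective} ones, and an ideal test reports whether a chosen pool contains a defective item. In \emph{non-adaptive group testing} (NAGT), all pools are chosen before any outcome is seen. One wants few tests, an explicit description of them, and a fast decoder.

\subsection{Background}

A laboratory test tends to lose reliability as its pool grows. To describe this, Bui, Kojima, Kuribayashi, and Echizen~\cite{BKKE} introduced the \emph{dilution type 2 model}, which guarantees a correct outcome with probability at least $p_0$ only for pools of at most $N/2$ items. Their main result~\cite[Theorem~2]{BKKE} is a nonrandom design for this model whose decoding time is linear in the number of tests.

Their design has several layers. A Reed--Solomon code is concatenated with an identity matrix to isolate each defective item. Every row of the result is combined with a signature matrix, which recognizes an isolated item and reveals its index. Finally, the tests are repeated to suppress the noise.

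\subsection{Our contribution}

We prove the same theorem with a single family of pools:
\begin{center}
\emph{the items whose first $\ell$ bits form a number congruent to $a$ modulo $m$.}
\end{center}
Here $m$ runs through \emph{all} integers from $k+1$ to $2k+1$, where $k=\lceil (d\log_2N)/2\rceil$. If an $\ell$-bit number $u$ is not the prefix of a defective item, the product of its distances to the defective prefixes is a positive integer below $4^k$. Such an integer cannot be divisible by all the moduli, so some pool rules $u$ out. The defective prefixes can therefore be extended one bit at a time.

This argument replaces the code, the concatenation, and the signatures. As in~\cite{BKKE}, noise is removed by repetition. We obtain the same order of tests under the same hypotheses, and the decoder reads only an $O(1/\log N)$ fraction of the outcomes. The modulus $2$ alone gives the result for one defective item~\cite[Theorem~1]{BKKE}.

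Residue classes, prefix search, and the divisibility bound are all known. Our contribution is to combine them into a complete proof that does not rely on an existing construction of disjunct matrices.

\subsection{Paper organization}

Section~\ref{sec:related} credits the earlier ideas, and Section~\ref{sec:setup} fixes the model and deals with the noise. Section~\ref{sec:scheme} describes the scheme, and Section~\ref{sec:main} proves the theorems. Section~\ref{sec:eval} compares the proof with earlier ones, and Section~\ref{sec:conclusion} concludes.

\section{Related works}\label{sec:related}

\subsection{Disjunct matrices and signatures}

A binary matrix is \emph{$d$-disjunct} if no column is covered by the union of $d$ others. The proof in~\cite{BKKE} uses the disjunct matrices of Kautz and Singleton~\cite{KS} and the SAFFRON signatures of Lee \emph{et al.}~\cite{SAFFRON}. Bui \emph{et al.}~\cite[Theorem~6]{BKKHE} later stated the noiseless part as a general reduction that takes a disjunct matrix as input. This reduction, applied to an explicit disjunct matrix and followed by repetition, is the simplest earlier route to the theorem that we know. Cheraghchi and Ribeiro~\cite{CR} also attach bit tests to a given disjunct matrix.

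\subsection{Residue classes and prefix search}

Eppstein \emph{et al.}~\cite{EGH} build disjunct matrices from residue classes modulo prime powers. Their analysis uses the Chinese remainder theorem and estimates on the distribution of primes. Gasieniec and Muthukrishnan (see~\cite{Muthu}) combine prime moduli with bit tests for data streams.

The design closest to ours is the CR-precis structure of Ganguly and Majumder~\cite{GM}. It keeps counters for residue classes modulo primes, and it finds frequent items in a stream by applying them to a hierarchy of dyadic intervals. Our pools are a Boolean version of this design with consecutive integers as moduli. In NAGT, Cheraghchi and Nakos~\cite{CN} and Price and Scarlett~\cite{PS} use prefix search with random pools. The device of choosing a modulus that does not divide a product of differences is familiar from hashing~\cite{FKS}.

\subsection{Common multiples of consecutive integers}

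The following classical fact lets us do without primes. Its proof, by the method of Gelfond and Schnirelmann and of Nair~\cite{Nair,Pritsker}, is reproduced in Appendix~\ref{app}.

\begin{lemma}\label{lem:div}
Let $k$ and $Q$ be positive integers. If each of $k+1,\ldots,2k+1$ divides $Q$, then $Q\ge4^k$.
\end{lemma}

\section{Problem setup}\label{sec:setup}

\subsection{Notations}

As in~\cite{BKKE}, we take $N=2^n$ with $n\ge1$; see Remark~\ref{rem:N} for other values.
\begin{itemize}
\item The items are $0,\ldots,N-1$, written with $n$ bits. The defective set $\mathbb G$ is fixed but arbitrary, with $|\mathbb G|\le d$.
\item $\pi_\ell(j)=\lfloor j/2^{n-\ell}\rfloor$ is the number formed by the first $\ell$ bits of $j$, and $\mathbb G_\ell=\pi_\ell(\mathbb G)$.
\item A \emph{pool} is a set of items. It is \emph{positive} if it meets $\mathbb G$ and \emph{negative} otherwise.
\item The rows of the $t\times N$ \emph{measurement matrix} $\mathcal T$ are the indicator vectors of the tested pools. The matrix is \emph{nonrandomly constructed} if any entry can be computed deterministically in time $\mathrm{poly}(t)$.
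\end{itemize}
Time is measured on a word RAM, in which a word holds the index of an item or a test. Remark~\ref{rem:word} covers shorter words.

\subsection{The dilution type 2 model}

The parameters in~\cite{BKKE} are $0\le\theta_0,\theta_1\le\frac12$, $0<\lambda<1$, and $\xi>0$, subject to\footnote{The bound $\lambda<1$ is implicit in~\cite{BKKE}. For $\lambda>1$, Eq.~\eqref{eq:cond} would allow $\theta_0=\theta_1=\frac12$, and every outcome could be a fair coin toss.}
\begin{equation}\label{eq:cond}
\theta_0+\theta_1\le2\left(1-\frac{1/2+\xi}{1-\lambda}\right).
\end{equation}
Put $p_0=1-\frac12(\theta_0+\theta_1)$. Then Eq.~\eqref{eq:cond} says that $(1-\lambda)p_0\ge\frac12+\xi$, so
\begin{equation}\label{eq:gap}
\varepsilon:=p_0-\tfrac12>\lambda p_0,\qquad\text{and hence}\qquad 2\varepsilon^2>2p_0^2\lambda^2\ge p_0\lambda^2.
\end{equation}
Repeated tests of a pool have independent outcomes. The model has one form for each theorem of~\cite{BKKE}.
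\begin{itemize}
\item[(A)] For $d=1$: a test of exactly $N/2$ items errs with probability $\theta_0$ if the pool is negative and $\theta_1$ if it is positive.
\item[(B)] For $d\ge2$: a test of at most $N/2$ items is correct with probability at least $p_0$. The probability may otherwise depend on the pool in any way.
\end{itemize}

\subsection{Removing the noise}

Let $\tau=\theta_0+\varepsilon$ in (A) and $\tau=\frac12$ in (B). The \emph{vote} on a pool tested $c$ times is ``positive'' if more than $\tau c$ of the outcomes are positive, and ``negative'' otherwise.

\begin{lemma}\label{lem:vote}
Let $0<\delta<1$. Suppose that $h\ge1$ pools of the size allowed by the model are each tested
\begin{equation}\label{eq:c}
c=\left\lceil\frac{\ln(h/\delta)}{p_0\lambda^2}\right\rceil
\end{equation}
times. Then all $h$ votes are correct with probability at least $1-\delta$.
\end{lemma}

\begin{proof}
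In both forms of the model, the expected fraction of positive outcomes is at most $\tau-\varepsilon$ for a negative pool and at least $\tau+\varepsilon$ for a positive pool. By Hoeffding's inequality~\cite{Hoeffding}, the average of $c$ independent $\{0,1\}$-valued variables deviates from its expectation by $\varepsilon$ or more in a given direction with probability at most $\exp(-2c\varepsilon^2)$. By Eq.~\eqref{eq:gap}, this is at most $\delta/h$. A union bound finishes the proof.
\end{proof}

\section{Proposed scheme}\label{sec:scheme}

All our pools have the form
\[
P(\ell,m,a)=\{\,j:\ \pi_\ell(j)\equiv a\pmod m\,\},\qquad 1\le\ell\le n,\quad m\ge2,\quad 0\le a<m.
\]
Two items that differ only in the $\ell$th bit have consecutive prefixes of length $\ell$, so they do not both lie in $P(\ell,m,a)$. Hence \emph{every pool has at most $N/2$ items}. For $m=2$ it has exactly $N/2$.

\subsection{Decoding a defective item}\label{sub:one}

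For $d=1$, test each of the $h=2n$ pools $P(\ell,2,a)$ a total of $c$ times, with $c$ as in Eq.~\eqref{eq:c}. These are the bit tests also used in~\cite{BKKE,SAFFRON}. If all votes are negative, report that no item is defective. Otherwise, return the item whose $\ell$th bit is $1$ exactly when the vote on $P(\ell,2,1)$ is positive.

\subsection{Decoding $d\ge2$ defective items}\label{sub:many}

\subsubsection{Encoding procedure}

Let $k=\lceil dn/2\rceil$ and $M=\{k+1,\ldots,2k+1\}$. Take all $h=n\sum_{m\in M}m$ pools $P(\ell,m,a)$ with $m\in M$. The matrix $\mathcal T$ lists them in lexicographic order of $(\ell,m,a)$, each in $c$ consecutive rows, with $c$ as in Eq.~\eqref{eq:c}. Thus $t=hc$. Counting from $0$, the rows for $P(\ell,m,a)$ start at
\begin{equation}\label{eq:row}
c\left((\ell-1)\frac hn+\binom m2-\binom{k+1}2+a\right).
\end{equation}

\subsubsection{Decoding procedure}

Algorithm~\ref{alg} extends each surviving prefix by one bit, and keeps an extension if all its pools are voted positive. A vote is computed only when it is needed.

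\begin{algorithm}[ht]
\caption{Binary search for at most $d$ defective items}\label{alg}
\textbf{Input:} The outcomes of the tests in $\mathcal T$.\\
\textbf{Output:} A set of items, or failure.
\begin{algorithmic}[1]
\STATE $S_0=\{0\}$.
\FOR{$\ell=1$ \TO $n$}
\STATE $C=\{2v,\,2v+1:\ v\in S_{\ell-1}\}$.
\STATE $S_\ell=\{u\in C:\ \text{the vote on $P(\ell,m,u\bmod m)$ is positive for every $m\in M$}\}$.
\STATE If $|S_\ell|>d$, stop and report failure.
\ENDFOR
\STATE Return $S_n$.
\end{algorithmic}
\end{algorithm}

For example, let $N=16$, $d=2$, and $\mathbb G=\{1,10\}$, so that $M=\{5,\ldots,9\}$. With correct votes, $S_3=\{0,5\}$, and the last candidates are $0,1,10,11$. All four pass the modulus $5$. The modulus $6$ eliminates $0$ and $11$.

\section{Main results}\label{sec:main}

Throughout this section, $\theta_0,\theta_1,\lambda,\xi$, and $p_0$ are as in Section~\ref{sec:setup}. In particular, Eq.~\eqref{eq:cond} holds.

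\subsection{Decoding a defective item}

\begin{theorem}\label{thm:one}
Let $N=2^n>1$ and $0<\delta<1$. In model \textup{(A)}, there is a nonrandomly constructed $K\times N$ matrix with
\[
K=O\left(\frac{\log_2N\cdot\ln(\log_2N/\delta)}{p_0\lambda^2}\right)\quad(N\ge4),
\]
more precisely $K=2n\lceil\ln(2n/\delta)/(p_0\lambda^2)\rceil$ for every $n\ge1$, that identifies at most one defective item in time $O(K)$ with probability at least $1-\delta$.
\end{theorem}

\begin{proof}
Use the scheme of Section~\ref{sub:one}. Each matrix entry is a bit of the item's index or its complement, and the decoder reads each outcome once. By Lemma~\ref{lem:vote}, all votes are correct with probability at least $1-\delta$. In that event, they are all negative exactly when $\mathbb G=\emptyset$. If $\mathbb G=\{j\}$, the vote on $P(\ell,2,1)$ is positive exactly when the $\ell$th bit of $j$ is $1$.
\end{proof}

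\subsection{Decoding $d\ge2$ defective items}

The next statement is the main theorem of~\cite{BKKE}, with decoding time $O(t/\log_2N)$ in place of $O(t)$. Its proof does not use Theorem~\ref{thm:one}.

\begin{theorem}\label{thm:main}
Let $1<d<N=2^n$ and $0<\delta<1$. In model \textup{(B)}, there is a nonrandomly constructed $t\times N$ matrix with at most $N/2$ items in each test and
\[
t\le2d^2n^3\left\lceil\frac{\ln(2d^2n^3/\delta)}{p_0\lambda^2}\right\rceil
=O\left(\frac{d^2\log_2^3N\cdot\ln(d^2\log_2^3N/\delta)}{\left(1-\frac12(\theta_0+\theta_1)\right)\lambda^2}\right)
\]
such that any given set of at most $d$ defective items is identified in time $O(t/\log_2N)$ with probability at least $1-\delta$.
\end{theorem}

\begin{proof}
Use the scheme of Section~\ref{sub:many}, whose pools have at most $N/2$ items.

\emph{Correctness.} We claim that, for $1\le\ell\le n$ and $0\le u<2^\ell$,
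\begin{equation}\label{eq:key}
u\in\mathbb G_\ell\iff P(\ell,m,u\bmod m)\text{ is positive for every }m\in M.
\end{equation}
If $u\in\mathbb G_\ell$, a defective item with prefix $u$ lies in all these pools. If $u\notin\mathbb G_\ell$, then
\[
Q=\prod_{s\in\mathbb G_\ell}|u-s|\qquad\text{satisfies}\qquad 1\le Q<N^d\le4^k,
\]
where an empty product is $1$. By Lemma~\ref{lem:div}, some $m\in M$ does not divide $Q$. This $m$ divides none of the differences $u-s$, so $P(\ell,m,u\bmod m)$ is negative. This proves Eq.~\eqref{eq:key}.

By Lemma~\ref{lem:vote}, all votes are correct with probability at least $1-\delta$. Suppose that they are. We have $\mathbb G_0\subseteq S_0$. If $\mathbb G_{\ell-1}\subseteq S_{\ell-1}$, then $\mathbb G_\ell\subseteq C$ in round $\ell$, and Eq.~\eqref{eq:key} gives $S_\ell=\mathbb G_\ell$. By induction, Algorithm~\ref{alg} never reports failure and returns $\mathbb G_n=\mathbb G$.

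\emph{Cost.} Since $dn\ge4$, the number of moduli is between $dn/2$ and $dn$, and each modulus is between $dn/2$ and $2dn$. Therefore
\[
d^2n^3/4\le h\le2d^2n^3,
\]
which gives the bound on $t=hc$. In every run, the decoder performs at most $n$ rounds, with at most $2d$ candidates per round and at most $dn$ votes per candidate. A vote takes time $O(c)$ by Eq.~\eqref{eq:row}. The total is $O(d^2n^2c)=O(t/n)$.

Finally, to compute an entry in column $j$, recover $(\ell,m,a)$ from the row number by binary search in Eq.~\eqref{eq:row}, and check whether $\pi_\ell(j)\equiv a\pmod m$. This takes deterministic time $\mathrm{poly}(n,\log t)$, and $n\le t$.
\end{proof}

\begin{remark}\label{rem:N}
Up to constant factors, Theorem~\ref{thm:main} holds for all integers $1<d<N$. Split the items into three groups of size at most $\lceil N/3\rceil\le N/2$. Pad each group to size $2^{\lceil\log_2N\rceil}$ with fictitious non-defective items, and run the scheme on it with error $\delta/3$. Each test then contains at most $N/2$ real items.
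\end{remark}

\begin{remark}\label{rem:word}
The original time bound $O(t)$ holds even if words have only $O(\log t)$ bits. Computing $u\bmod m$ one bit of $u$ at a time takes $O(n)$ steps, so the decoder runs in time $O(d^2n^2(c+n))=O(t)$.
\end{remark}

\section{Evaluations}\label{sec:eval}

Table~\ref{tbl} compares three proofs for $d\ge2$. The middle column is the proof obtained by substituting the matrices of~\cite{EGH} into the reduction of~\cite{BKKHE}. All three treat the noise by repetition.

\begin{table}[ht]
\centering\small
\caption{Ingredients of the proofs.}\label{tbl}
\begin{tabular}{|p{2.3cm}|p{3.9cm}|p{3.9cm}|p{3.6cm}|}
\hline
& Bui \emph{et al.}~\cite{BKKE,BKKHE} & \cite{EGH} with~\cite{BKKHE} & This paper\\
\hline
Pools & Concatenated code combined with signatures & Residues modulo primes combined with signatures & One congruence\\
\hline
Setup & Construct a finite field & Generate primes & None\\
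\hline
Facts used to separate items & Distance of Reed--Solomon codes, and a choice of code parameters & Chinese remainder theorem, and Chebyshev's estimate & One integral (Lemma~\ref{lem:div})\\
\hline
Decoder & Detect and read isolated items & Detect and read isolated items & Binary search\\
\hline
Decoding time & $O(t)$ & $O(t)$ & $O(t/\log N)$\\
\hline
\end{tabular}
\end{table}

The first two proofs must construct a disjunct matrix, show that signatures distinguish one defective item from none or several, and analyze the combined matrix. Here Eq.~\eqref{eq:key} and a short induction do all of this work. Lemma~\ref{lem:div} is itself the first step in a standard proof of Chebyshev's estimate. The later steps of that proof are unnecessary for us, because our moduli need not be coprime.

We do not claim a smaller number of tests. In the table, $t$ refers to each scheme's own number of tests, and well-chosen codes or prime moduli need fewer pools asymptotically~\cite{BKKHE,EGH}. For $d=16$ and $N=2^{33}$, our formula gives $3{,}471{,}765$ pools before repetition, against $4{,}190{,}208$ for the parameters in~\cite{BKKE}. For $d=16$ and $N=2^{30}$, it gives $2{,}610{,}030$ against $234{,}240$.

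\section{Conclusion}\label{sec:conclusion}

The main theorem of~\cite{BKKE} follows from binary search over prefixes, a bound on common multiples of consecutive integers, and repetition. The resulting decoder reads only an $O(1/\log N)$ fraction of the outcomes. Our argument does not settle the question raised in~\cite{BKKE} of reaching $O(d^2\log N)$ in both tests and decoding time.

\begin{thebibliography}{99}
\small

\bibitem{BKKE} T.~V. Bui, T.~Kojima, M.~Kuribayashi, I.~Echizen: Efficient decoding schemes for noisy non-adaptive group testing when noise depends on number of items in test. arXiv:1803.06105 (2018)

\bibitem{BKKHE} T.~V. Bui, M.~Kuribayashi, T.~Kojima, R.~Haghvirdinezhad, I.~Echizen: Efficient (nonrandom) construction and decoding for non-adaptive group testing. arXiv:1804.03819 (2018)

\bibitem{CN} M.~Cheraghchi, V.~Nakos: Combinatorial group testing and sparse recovery schemes with near-optimal decoding time. In: FOCS, pp.~1203--1213 (2020)

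\bibitem{CR} M.~Cheraghchi, J.~Ribeiro: Simple codes and sparse recovery with fast decoding. arXiv:1901.02852 (2019)

\bibitem{Dorfman} R.~Dorfman: The detection of defective members of large populations. Ann. Math. Statist. 14(4), 436--440 (1943)

\bibitem{EGH} D.~Eppstein, M.~T. Goodrich, D.~S. Hirschberg: Improved combinatorial group testing algorithms for real-world problem sizes. SIAM J. Comput. 36(5), 1360--1375 (2007)

\bibitem{FKS} M.~L. Fredman, J.~Koml\'os, E.~Szemer\'edi: Storing a sparse table with $O(1)$ worst case access time. J. ACM 31(3), 538--544 (1984)

\bibitem{GM} S.~Ganguly, A.~Majumder: CR-precis: A deterministic summary structure for update data streams. arXiv:cs/0609032 (2006)

\bibitem{Hoeffding} W.~Hoeffding: Probability inequalities for sums of bounded random variables. J. Amer. Statist. Assoc. 58, 13--30 (1963)

\bibitem{KS} W.~Kautz, R.~Singleton: Nonrandom binary superimposed codes. IEEE Trans. Inform. Theory 10(4), 363--377 (1964)

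\bibitem{SAFFRON} K.~Lee, R.~Pedarsani, K.~Ramchandran: SAFFRON: A fast, efficient, and robust framework for group testing based on sparse-graph codes. In: ISIT (2016)

\bibitem{Muthu} S.~Muthukrishnan: Data streams: Algorithms and applications. Found. Trends Theor. Comput. Sci. 1(2) (2005)

\bibitem{Nair} M.~Nair: On Chebyshev-type inequalities for primes. Amer. Math. Monthly 89(2), 126--129 (1982)

\bibitem{PS} E.~Price, J.~Scarlett: A fast binary splitting approach to non-adaptive group testing. arXiv:2006.10268 (2020)

\bibitem{Pritsker} I.~E. Pritsker: The Gelfond--Schnirelman method in prime number theory. arXiv:1307.5361

\end{thebibliography}

\appendix
\section{Proof of Lemma~\ref{lem:div}}\label{app}

By the binomial theorem,
\[
Q\int_0^1x^k(1-x)^k\,dx=\sum_{i=0}^k(-1)^i\binom ki\frac{Q}{k+1+i}.
\]
The right side is an integer and the left side is positive, so both are at least $1$. Since $0\le x(1-x)\le\frac14$ on $[0,1]$, the left side is at most $Q/4^k$. Hence $Q\ge4^k$. \qed

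\end{document}
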